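# Uncertainty Sampling against Arbitrary Batch Labelers: A Tight Exponent for Label Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to recover the labels of a fixed sample of $n$ points with expected error $\epsilon\ge 1/n$. The labels have an arbitrary joint law $P$. The procedure can compute the conditional marginals of a model $\pi$ with $\mathrm{KL}(P\|\pi)\le b$.

Suppose that some strategy designed for $P$ succeeds with $Q$ queries in $R$ rounds, and let $\rho=Q/n+(b+1)/(\epsilon n)$. We show that, for fixed $R$, batch uncertainty sampling mixed with uniform sampling attains nearly the same error with $\widetilde O(n\rho^{1/(R+1)})$ queries. The exponent is optimal among all procedures that are given $\pi$. When $b=0$, it remains optimal among procedures that see only approximate marginals.

Consequently, if $(b+1)/(\epsilon n)$ is polynomially small, then polynomial label savings are possible in a constant number of rounds exactly when this rule achieves them. Against elimination labelers, which include hierarchical labelers on any tree, a multiscale version of the rule needs only $\widetilde O(n\rho)$ queries.

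## 1. Introduction

An unlabeled sample $X_{1:n}$ has hidden labels $Y_{1:n}$, and we want to recover all but a fraction $\epsilon$ of them with few queries. The empirical risk of any classifier then changes by at most $\epsilon$, so the recovered sample can be used by a learner chosen later.

Dasgupta and Hsu (2008), Urner et al. (2013) and Kpotufe, Urner and Ben-David (2015) solve this problem with a hierarchical clustering. They label the clusters that look pure and refine the others. Kpotufe et al. allow noisy labels and data-dependent trees, and give a condition on the distribution under which labels are saved.

Such conditions are sufficient, and each is tied to one kind of structure. Labels can be redundant for reasons that no given tree reveals. This suggests a question in which no structure is specified:

> If some strategy recovers the labels with few queries, does one simple rule also do so?

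For strategies that query in a few batches, we show that the answer is yes, given a good enough model of the labels. The rule is a familiar one: query the points about which the model is least sure, together with some random points. We also determine the exponent that the rule loses, and show that this loss is necessary.

### Background and Overview of Results

We condition on $X_{1:n}$ and let $Y_{1:n}$ have any law $P$. The competitor may be tailored to $P$ and has unlimited computation. Our procedure knows nothing about the competitor.

Suppose the competitor makes $Q$ queries and has error $\epsilon$. Its answers form a description of $Q$ bits, so Occam's razor suggests that about $(Q+b)/\epsilon$ random labels suffice. This exceeds $n$ once $Q\ge\epsilon n$. The bound of Kpotufe et al. lies in that regime, since its first term is a multiple of $\epsilon n$. Our bounds remain nontrivial there.

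The table gives the number of queries with which we match the competitor's error, up to a factor arbitrarily close to one. Here $\rho=Q/n+(b+1)/(\epsilon n)$, and $\widetilde O$ hides powers of $\log n$.

| Competitor | Queries | Result |
|---|---|---|
| Any labeler with $R$ rounds, $R$ fixed | $\widetilde O(n\rho^{1/(R+1)})$ | Theorem 4; tight by Theorem 6 |
| Any elimination labeler | $\widetilde O(n\rho)$ | Theorem 5 |
| Any labeler with $O(\log n)$ rounds | $\Omega(n/\log^2 n)$ can be necessary when $\rho=\widetilde O(n^{-1/2})$ | Theorem 6 |

The upper bounds are proved by tracking how much of the competitor's transcript is still unknown to us. After we query the most uncertain points, the competitor's next answers are mostly predictable, unless the locations of its queries carry information about the labels. Those locations are determined by its earlier answers. After uniform sampling, a variable of small entropy says little about a typical label. These two facts give an induction over rounds. The lower bound is an instance on which every step of the induction is nearly tight.

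**Earlier work.** Uncertainty sampling is due to Lewis and Gale (1994). Known guarantees for it and its relatives use properties of the model. Examples are a lower bound on information gain (Freund et al., 1997) and linear structure (Raj and Bach, 2022).

The closest general results are competitive analyses of greedy and related rules (Dasgupta, 2004; Golovin et al., 2010; Chen and Krause, 2013; Ghuge et al., 2021; Price and Zhou, 2023). Their ratios grow at least logarithmically with the number of hypotheses or with the inverse of the smallest prior mass. When the hypotheses are noisy labelings of the sample, that logarithm can be of order $n$. Our bounds have no such factor, and our rule never enumerates hypotheses.

Candès et al. (2025) certify the error of a labeling obtained by thresholding any uncertainty score. Our concern is how the cost compares with that of other strategies. Mixing focused and background queries appears in Dasgupta and Freund (2023), and sampling by rank in Kirsch et al. (2023). Polynomial-loss simulation of query algorithms by random samples appears in property testing (Fischer et al., 2015), where the exponent depends on the number of queries. Our Lemma 11 is a form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

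## 2. Preliminaries

We identify the sample with $[n]$ and write $Y\in\{0,1\}^n$ for its labels. Throughout, $n\ge4$, $\ell=\lceil\log_2 n\rceil$, $Q\ge1$ and $1/n\le\epsilon\le1$. Entropies and divergences are in nats.

### 2.1. Admissible Competitors

**Definition 1 (Labeler)** *A labeler uses random bits $\omega$, independent of $Y$, queries coordinates of $Y$ adaptively, and outputs $\hat Y\in\{0,1\}^n$. Its **error** under $P$ is $\frac1n\mathbb E\,|\{i:\hat Y_i\ne Y_i\}|$. It has **budget** $Q$ if it never makes more than $Q$ queries. It has **$R$ rounds** if it queries in $R$ batches, each determined by $\omega$ and the answers to earlier batches.*

Querying a point twice returns the same label.

**Definition 2 (Elimination labeler)** *An elimination labeler keeps a partial labeling $f\in\{0,1,*\}^n$. While unlabeled points remain, it queries a uniformly random unlabeled point and records its label. At any time it may label further points, by any rule based on $\omega$ and the answers so far. A label, once assigned, is never changed.*

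There is no restriction on the number of rounds of an elimination labeler.

### 2.2. Distributional properties

We make no assumption on the law $P$ of $Y$. The labels may be noisy and arbitrarily dependent. For example, $P$ may arise by drawing a regression function from a prior and then drawing labels from it.

**Definition 3 (Model and marginal oracle)** *A model is a law $\pi$ on $\{0,1\}^n$, and $b$ denotes any upper bound on $\mathrm{KL}(P\|\pi)$. Given the queries and answers so far, a **marginal oracle** for $\pi$ returns numbers $q_1,\dots,q_n\in[0,1]$ that depend only on this history. Each $q_i$ is within $1/n$ of $\pi(Y_i=1\mid\text{observed labels})$.*

We count label queries only. The cost of computing marginals depends on the model.

## 3. Labeling Procedure

The procedure has a batch parameter $m\le n$ and a set of scales $\mathcal J$.

**Algorithm 1** Sampler$(m,\mathcal J)$

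For batches $s=1,2,\dots$:

1. Obtain $q_1,\dots,q_n$ from the oracle. Sort the points by decreasing $\min\{q_i,1-q_i\}$, and let $\mathrm{Top}_s(N)$ be the first $\min\{N,n\}$ points.
2. Draw $z$ uniformly from $\{0,\dots,m-1\}$.
3. In one batch, query all of $\mathrm{Top}_s(m)$ and, for each $j\in\mathcal J$, $z$ independent uniform draws from $\mathrm{Top}_s(2^j)$.

After the last batch, consult the oracle again and output $\hat Y_i=\mathbb 1\{q_i>1/2\}$.

The **plain** version has $\mathcal J=\{\ell\}$. Each batch then consists of the $m$ most uncertain points and fewer than $m$ uniformly random points. The **multiscale** version has $\mathcal J=\{0,\dots,\ell\}$, and its batches have size at most $(\ell+2)m$.

## 4. Results

### 4.1. Label query bound against batch labelers

**Theorem 4** *Suppose that an $R$-round labeler with budget $Q$ has error at most $\epsilon$ under $P$. Let $\rho=Q/n+(b+1)/(\epsilon n)$ and $0<\gamma\le1/12$, and suppose that*
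$$2\ell n\,(\rho/\gamma^2)^{1/(R+1)}\le m\le n .$$
*Then, for every integer $k\ge1$, either version of Algorithm 1 has error at most*
$$(1+24\gamma)\,\epsilon+2(6\gamma)^k$$
*after $kR+1$ batches.*

For constant $\gamma$ and $k=O(\ell)$, the second term is at most $\gamma\epsilon$. With the smallest admissible $m$, the plain version then makes $O(R\ell^2n\rho^{1/(R+1)})$ queries. If the lower limit on $m$ exceeds $n$, querying every point meets the same bound.

For instance, let the model be correct and let $\epsilon=n^{-1/2}$. If some set of $\sqrt n$ points predicts the sample with error $\epsilon$, then the procedure needs $\widetilde O(n^{3/4})$ queries. Nothing is assumed about how the prediction is made.

### 4.2. Label query bound against elimination labelers

**Theorem 5** *There is an absolute constant $C$ with the following property. Suppose that an elimination labeler with budget $Q$ has error at most $\epsilon$ under $P$. Let $0<\gamma\le1/12$, and suppose that*
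$$C\left(\frac{\ell^3(Q+\ell)}{\gamma^4}+\frac{\ell\,(b+1)}{\gamma^2\epsilon}\right)\le m\le n .$$
*Then, for every integer $k\ge1$, the multiscale version has error at most $(1+24\gamma)\epsilon+2(6\gamma)^k$ after $k(\ell+1)+1$ batches.*

For constant $\gamma$, this gives $\widetilde O(Q+(b+1)/\epsilon)=\widetilde O(n\rho)$ queries in total. Theorems 4 and 5 are proved in Section 6.

### 4.3. Lower bound

**Theorem 6** *Let $R\ge1$, and let $M$ be a power of two with $M^R\ge32$ and $n\ge128(R+1)\ell^2M^{2R+1}$. There are numbers $Q,\epsilon$ and laws $P_1,\dots,P_K$ with*
$$\frac Qn+\frac{\ln K+1}{\epsilon n}\le\frac{17}{M^{R+1}},\qquad \epsilon n=\Theta(M^{R+1}\ell^2),$$
*such that each $P_k$ has an $R$-round labeler with budget $Q$ and error at most $\epsilon$, and the following hold for $B=2^{-14}\,n/(RM\ell)$.*

*(i) Every labeler with budget $B$ has error at least $8\epsilon$ under some $P_k$.*

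*(ii) Consider any procedure with budget $B$ that accesses its model only through a marginal oracle, which it may consult after every query. There are a $k$ and a marginal oracle for the correct model $\pi=P_k$ for which its error under $P_k$ is at least $8\epsilon$.*

The proof is in Appendix A. In (i), the model $\pi=\frac1K\sum_kP_k$ satisfies $\mathrm{KL}(P_k\|\pi)\le\ln K$ for every $k$. In both parts, therefore, $B=\Omega(n\rho^{1/(R+1)}/(R\ell))$. So the exponent in Theorem 4 cannot be improved, even by a fully sequential procedure.

Now take $M=2$ and $R$ as large as allowed. The competitors have $O(\log n)$ rounds, $Q=\widetilde O(\sqrt n)$ and $\epsilon=\widetilde\Theta(n^{-1/2})$, while $B=\Omega(n/\ell^2)$. Some restriction on the competitor is thus needed for any polynomial saving.

## 5. Instantiation of results

### 5.1. When can a few batches save labels?

Theorem 4 gives a necessary and sufficient condition.

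**Corollary 7** *Consider a sequence of problems $(P_n,\pi_n,\epsilon_n)$ with $(b_n+1)/(\epsilon_nn)\le n^{-\Omega(1)}$. The following are equivalent.*

*(i) Some labeler with $O(1)$ rounds and budget $n^{1-\Omega(1)}$ has error at most $(1+o(1))\epsilon_n$.*

*(ii) The plain version of Algorithm 1, with $O(1)$ batches and some $m\le n^{1-\Omega(1)}$, has error at most $(1+o(1))\epsilon_n$.*

**Proof** Algorithm 1 is a labeler, so (ii) implies (i). Under (i), we have $\rho\le n^{-c}$ for some $c>0$ and all large $n$. Apply Theorem 4 with $\gamma=n^{-c/4}$ and $k=\lceil8/c\rceil$. Then $m=\widetilde O(n^{1-c/(2R+2)})$ suffices, and $(6\gamma)^k=O(n^{-2})=o(\epsilon_n)$. ■

### 5.2. Hierarchical labelers

Consider a procedure that tests each active cluster on a number of random labels depending only on that cluster. It then labels the cluster, queries all of it, or replaces it by its children. The algorithm of Kpotufe et al. has this form, provided the count of active clusters in its confidence parameter is replaced by $n$.

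The tests can be run concurrently. We query a uniformly random unlabeled point and credit its label to the cluster containing it. Draws that would fall on previously queried points of that cluster are simulated for free. The result is an elimination labeler with the same number of distinct queries and no more errors. If its query bound fails with probability $\delta$, we stop it at that bound and label the rest arbitrarily, which adds at most $\delta$ to the error.

Theorem 5 therefore compares Algorithm 1 with such procedures on every tree at once, at the stated price for model error. The tree may depend arbitrarily on $X_{1:n}$ and on $P$, and Algorithm 1 is not given it. The same holds for the disagreement-based labeler of Cohn et al. (1994), with any hypothesis class.

### 5.3. Individual labelings and safety

The error of a labeler *on $y$* is its error under the point mass at $y$. Because our theorems hold for every $P$, they also control individual labelings.

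**Corollary 8** *Fix $\pi$ and parameters, including $b$, that satisfy the inequalities of Theorem 4 or 5. Fix a competitor of the corresponding type with budget $Q$. Let $\mathcal B$ be the set of $y$ on which the competitor has error at most $\epsilon$ while Algorithm 1 exceeds the error bound of the theorem. Then $\pi(\mathcal B)<e^{-b}$.*

**Proof** Otherwise $P=\pi(\cdot\mid\mathcal B)$ satisfies $\mathrm{KL}(P\|\pi)\le b$ and contradicts the theorem. ■

If computation is ignored, the model can be dropped. The procedure can also be made safe in the sense of Kpotufe et al., meaning that its output is accurate on every input.

**Corollary 9** *Let $\epsilon n\ge16$ and $0<\delta<1/2$. Fix $K$ labelers with budget $Q$, either all with $R$ rounds or all elimination labelers. Let $\rho=Q/n+\ln(Kn)/(\epsilon n)$. Set $B=Rn\rho^{1/(R+1)}$ in the first case and $B=n\rho$ in the second. There is a labeler such that:*

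- *on every $y$, with probability at least $1-\delta$, it mislabels at most $\epsilon n$ points;*
- *on every $y$ on which one of the $K$ labelers has error at most $\epsilon/16$, with probability at least $1-\delta$, it makes $\widetilde O\big(B\ln(1/\delta)+\epsilon^{-1}\ln^2(1/\delta)\big)$ queries.*

**Proof** Let $\mathcal Y$ be the set of labelings in the second item. Partition it into sets $\mathcal Y_1,\dots,\mathcal Y_K$ such that the $a$-th labeler has error at most $\epsilon/16$ on each $y\in\mathcal Y_a$.

Take any law $\pi$ on $\mathcal Y$. The parts of mass below $1/(Kn)$ have total mass at most $1/n$. For each other part, apply Theorem 4 or 5 to $P=\pi(\cdot\mid\mathcal Y_a)$, with $b=\ln(Kn)$, $\gamma=1/48$ and $k=\ell$. This gives a labeler with budget $\widetilde O(B)$ and error at most $\epsilon/8+1/n\le3\epsilon/16$ under $\pi$.

There are finitely many deterministic labelers with this budget. By the minimax theorem, one randomized labeler has error at most $3\epsilon/16$ on every $y\in\mathcal Y$. By Markov's inequality, it mislabels more than $\epsilon n/2$ points with probability at most $3/8$.

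Run it independently up to $\lceil\log_2(2/\delta)\rceil$ times. Test each output on $O(\ln(1/\delta)/\epsilon)$ fresh random labels, and accept the first whose empirical error is at most $3\epsilon/4$. If none is accepted, query every point. By Chernoff's bound, with probability at least $1-\delta/2$, no output with error above $\epsilon$ is accepted and none with error at most $\epsilon/2$ is rejected. Both claims follow. ■

## 6. Analysis of the bounds in Theorems 4 and 5

Write $E=\epsilon n$ and $\beta=n(b+1)/m\ge1$. We run the competitor on the same $Y$ as Algorithm 1, with independent random bits $\omega$. This run is used only in the analysis.

Let $F_s$ be the history of Algorithm 1 after batch $s$, including its random choices so far. Let $F_s^-$ consist of $F_{s-1}$ and the labels of $\mathrm{Top}_s(m)$. All conditional probabilities are under the true law unless stated otherwise. Define
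$$p_s(i)=\min_{a\in\{0,1\}}\mathbb P(Y_i\ne a\mid F_s),\qquad d_s=\mathbb E\sum_i p_s(i).$$
Each $p_s(i)$ is a supermartingale in $s$, being a minimum of two martingales. In particular, $d_s$ is nonincreasing.

We use two further quantities determined by $F_s$.

- For a finitely valued function $T$ of $(Y,\omega)$, let $\iota_s(i,T)$ be the mutual information between $Y_i$ and $(T,\omega)$ under the conditional law given $F_s$.
- Let $\kappa_s(i)$ be the divergence of the true conditional law of $Y_i$ given $F_s$ from its conditional law under $\pi$.

Let $\mathrm{kl}$ be the Bernoulli divergence and $H_2$ the binary entropy.

**Lemma 10** *For $a,p\in[0,1]$ and $0<\gamma\le1$:*

*(a) $a\le2p+\mathrm{kl}(a,p)$;*

*(b) $p\le(1+\gamma)\big(a+\mathrm{kl}(a,p)/\gamma\big)$;*

*(c) $H_2(a)\le\ell a+1/n$.*

**Proof** The variational formula for divergence gives, for every real $\theta$,
$$\mathrm{kl}(a,p)\ge\theta a-\ln\big(1+p(e^\theta-1)\big)\ge\theta a-p(e^\theta-1).$$
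For (a), take $\theta=1$. For (b), take $\theta=-\gamma$ and use $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. For (c), nonnegativity of $\mathrm{kl}(a,1/(1+e^\ell))$ gives $H_2(a)\le\ell a+\ln(1+e^{-\ell})$. ■

**Lemma 11 (Pinning)** *For every $s\ge1$ and $j\in\mathcal J$,*
$$\mathbb E\sum_{i\in\mathrm{Top}_s(2^j)}\iota_s(i,T)\le\frac{\min\{2^j,n\}}{m}\,H(T\mid F_s^-,\omega),\qquad\quad \mathbb E\sum_{i=1}^n\kappa_s(i)\le\frac{nb}{m}.$$

**Proof** Extend the random part of batch $s$ to $m$ steps, each with one draw per scale. Let $\mathcal G_t$ consist of $F_s^-$ and the locations and labels from the first $t$ steps. Then $F_s=(z,\mathcal G_z)$, with $z$ independent and uniform on $\{0,\dots,m-1\}$.

Let $I_t$ be the draw at scale $j$ in step $t+1$. Since $\omega$ is independent of $(Y,F_s^-)$, data processing and the chain rule give
$$H(T\mid F_s^-,\omega)=I(Y;T,\omega\mid\mathcal G_0)\ge\sum_{t=0}^{m-1}I(Y_{I_t};T,\omega\mid\mathcal G_t,I_t).$$
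Each $I_t$ is a fresh uniform draw from $\mathrm{Top}_s(2^j)$. The right side is therefore $m$ times the expected average of $\iota_s(i,T)$ over that set. This proves the first bound.

For the second, consider the expected divergence between the true and model conditional laws of the whole vector $Y$. It starts at no more than $b$ and stays nonnegative. By the chain rule, each query lowers it by the expected divergence of the queried marginal. Reveal the draw at scale $\ell$ first in each step. These $m$ queries lower the divergence by $\frac mn\mathbb E\sum_i\kappa_s(i)$ in total. ■

The next lemma says that a competitor can predict a label much better than we can only if it holds information about that label.

**Lemma 12** *Let $f_i\in\{0,1,*\}$ be a function of $(T,\omega)$, and let $0<\gamma\le1$. Then*
$$p_s(i)\,\mathbb P(f_i\ne *\mid F_s)\le(1+\gamma)\Big(\mathbb P\big(f_i\notin\{Y_i,*\}\mid F_s\big)+\iota_s(i,T)/\gamma\Big).$$

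**Proof** Condition on $(F_s,T,\omega)$, and suppose $f_i=c\ne*$. Apply Lemma 10(b) with $a=\mathbb P(Y_i\ne c\mid F_s,T,\omega)$ and $p=\mathbb P(Y_i\ne c\mid F_s)\ge p_s(i)$. The term $\mathrm{kl}(a,p)$ is the divergence between the two conditional laws of $Y_i$. Averaged over all values of $(T,\omega)$, this divergence equals $\iota_s(i,T)$. Averaging the inequality over the values with $f_i\ne*$ gives the claim. ■

We next account for the use of an imperfect model.

**Lemma 13** *Let $s\ge1$.*

*(a) Let $N\le N'$, and let $S$ be any random set of at most $N$ points disjoint from $\mathrm{Top}_{s+1}(N')$. Then*
$$\mathbb E\sum_{i\in S}p_s(i)\le4(N/N')\,d_s+5\beta .$$

*(b) For $0<\gamma\le1$, the output after batch $s$ mislabels at most $(1+\gamma)d_s+4\beta/\gamma$ points in expectation.*

**Proof** Drop the index $s$. Let $v_i$ be the smaller of the two conditional probabilities of $Y_i$ under $\pi$. Lemma 10(a), and Lemma 10(b) with $\gamma=1$, give
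$$p(i)\le2v_i+\kappa(i),\qquad v_i\le2p(i)+2\kappa(i).$$

(a) The oracle's uncertainties are within $1/n$ of the $v_i$. Hence every $i\notin\mathrm{Top}_{s+1}(N')$ satisfies $v_i\le1/n+(1+\sum_jv_j)/N'$. Combining these inequalities,
$$\sum_{i\in S}p(i)\le4\frac N{N'}\sum_ip(i)+4+5\sum_i\kappa(i).$$
Take expectations and use $\mathbb E\sum_i\kappa(i)\le\beta-1$, which follows from Lemma 11.

(b) Let $a=\mathbb P(\hat Y_i\ne Y_i\mid F_s)$. We claim that $a\le(1+\gamma)p(i)+4\kappa(i)/\gamma+4/n$.

If $a\le1/2$, then $a=p(i)$. Otherwise put $x=a-p(i)=2a-1$. The model gives the label $1-\hat Y_i$ probability at most $1/2+1/n$. Pinsker's inequality then yields $x\le2/n+\sqrt{2\kappa(i)}$.

- If $x\le1/2$, then $p(i)\ge1/4$, and $\sqrt{2\kappa(i)}\le\gamma/4+2\kappa(i)/\gamma\le\gamma p(i)+2\kappa(i)/\gamma$.
- If $x>1/2$, then $\sqrt{2\kappa(i)}\le x/2+2\kappa(i)$, so $x\le4/n+4\kappa(i)$.

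The claim holds in both cases. Sum over $i$ and apply Lemma 11. ■

Both theorems will follow from a contraction of $d_s$.

**Lemma 14** *Let $\gamma\le1/12$ and $\beta\le\gamma^2E/4$. Suppose that, for some integer $\tau$ and all $s\ge1$,*
$$d_{s+\tau}\le(1+4\gamma)E+6\gamma\max\{d_s,E\}.\tag{1}$$
*Then the error after $k\tau+1$ batches is at most $(1+24\gamma)\epsilon+2(6\gamma)^k$.*

**Proof** Iterating (1) from $\max\{d_1,E\}\le n$ gives
$$d_{k\tau+1}\le\frac{1+4\gamma}{1-6\gamma}E+(6\gamma)^kn\le(1+20\gamma)E+(6\gamma)^kn .$$
Apply Lemma 13(b), noting that $4\beta/\gamma\le\gamma E$ and $(1+\gamma)(1+20\gamma)+\gamma\le1+24\gamma$. ■

### 6.1. Proof of Theorem 4

Put $G=2\ell n/m\ge4$. The assumption on $m$ says that $G^{R+1}\rho\le\gamma^2$. It implies $Q\le m$ and $\beta\le G\rho E/4\le\gamma^2E/4$.

Let $S_r$ be the competitor's $r$-th batch, and let $T_r$ be its answers through round $r$. Define
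$$H_s^r=H(T_r\mid F_s^-,\omega).$$
This is nonincreasing in $s$, and $H_s^0=0$.

**One round.** Fix $s\ge1$ and $1\le r\le R$. Let $y_i^*$ be a most likely value of $Y_i$ given $F_s$. Define
$$S=S_r\setminus\mathrm{Top}_{s+1}(m),\qquad Z=\{i\in S:Y_i\ne y_i^*\}.$$
Given $(T_{r-1},F_{s+1}^-,\omega)$, the set $Z$ determines all answers in round $r$. Applying Lemma 10(c) to each indicator $\mathbb 1\{i\in Z\}$ gives
$$H_{s+1}^r\le H_{s+1}^{r-1}+H(Z)\le H_s^{r-1}+\ell\,\mathbb E|Z|+1.\tag{2}$$

The set $S$ is determined by $(F_s,T_{r-1},\omega)$. Let $a_i=\mathbb P(Y_i\ne y_i^*\mid F_s,T_{r-1},\omega)$. Then $\mathbb E|Z|=\mathbb E\sum_{i\in S}a_i$, and Lemma 10(a) gives $a_i\le2p_s(i)+\mathrm{kl}(a_i,p_s(i))$. Extend the sum of the divergence terms to all points. By Lemmas 13(a) and 11,
$$\mathbb E|Z|\le2\,\mathbb E\sum_{i\in S}p_s(i)+\mathbb E\sum_{i=1}^n\iota_s(i,T_{r-1})\le8\frac Qm d_s+10\beta+\frac nmH_s^{r-1}.$$

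Write $x_s=\max\{d_s,E\}$. Substituting in (2), and using $1\le\ell\beta$ and $1+\ell n/m\le G$, we get
$$H_{s+1}^r\le G\,H_s^{r-1}+\frac G2\Big(8\frac Qn d_s+11(b+1)\Big)\le G\,H_s^{r-1}+\frac{11}2G\rho\,x_s.\tag{3}$$

**All rounds.** Apply (3) successively for $r=1,\dots,R$, at batches $s,\dots,s+R-1$. Since $x_s$ is nonincreasing and $\sum_{r=0}^{R-1}G^r\le2G^{R-1}$,
$$H_{s+R}^R\le11\,G^R\rho\,x_s .$$

The competitor's output is a function of $(T_R,\omega)$, and it mislabels at most $E$ points in expectation. Sum Lemma 12 over all points and apply Lemma 11:
$$d_{s+R}\le(1+\gamma)\Big(E+\frac{n}{\gamma m}H_{s+R}^R\Big)\le(1+\gamma)E+\frac{11\,G^{R+1}\rho}{\gamma\ell}\,x_s\le(1+\gamma)E+6\gamma x_s .$$
The last step uses $\ell\ge2$. This is (1) with $\tau=R$, and Lemma 14 completes the proof. ■

### 6.2. Proof of Theorem 5

Include in $\omega$ a sequence $J_1,J_2,\dots$ of independent uniform points. The competitor reads this sequence and queries $J_t$ whenever that point is unlabeled. This realizes Definition 2. Its partial labeling $f^t$ after $t$ terms is a function of $\omega$ and $T^t=(Y_{J_1},\dots,Y_{J_t})$. Let $A_t$ be its set of unlabeled points, which decreases with $t$.

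We need two estimates. First, Lemma 10(c) gives, for $s'>s$,
$$H(T^t\mid F_{s'}^-,\omega)\le\frac tn\,\mathbb E\sum_iH_2(p_s(i))\le\frac tn(\ell d_s+1).\tag{4}$$
Second, for every $a>0$,
$$\mathbb P(|A_t|>a)\le\exp\big(Q-ta/(2n)\big).\tag{5}$$
To see this, let $Q_t$ count the competitor's queries among the first $t$ terms. While $|A_t|>a$, the next term is queried with probability at least $a/n$. Each step therefore multiplies $\mathbb E[e^{-Q_t}\mathbb 1\{|A_t|>a\}]$ by at most $e^{-a/(2n)}$. Since $Q_t\le Q$, (5) follows.

**Shrinking sets.** Fix $s\ge1$ and put $x=\max\{d_s,E\}$. Let $\Lambda$ be the power of two in $[(\ell+1)/\gamma,\,2(\ell+1)/\gamma)$, and let $N_j=2^{\ell-j}$.

We construct sets $[n]=V_0\supseteq V_1\supseteq\dots\supseteq V_{\ell+1}$, where $V_j$ is determined by $F_{s+j}$ and $|V_j|\le N_j$. For $j=0,\dots,\ell$, put
$$a_j=\gamma N_j/2,\qquad t_j=\big\lceil2n(Q+3\ell)/a_j\big\rceil\le\frac{5n(Q+3\ell)}{\gamma N_j}.$$
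Let $f^{(j)}=f^{t_j}$ if $|A_{t_j}|\le a_j$, and let $f^{(j)}$ be the all-zero labeling otherwise. By (5), the second case has probability at most $n^{-3}$. Define
$$W_j=V_j\cap\mathrm{Top}_{s+j+1}(\Lambda N_j),\qquad V_{j+1}=\big\{i\in W_j:\ \mathbb P(f_i^{(j)}=*\mid F_{s+j+1})>\gamma\big\}.$$
The labeling $f^{(j)}$ never has more than $a_j$ stars, so $|V_{j+1}|\le a_j/\gamma=N_j/2$. In particular, $V_{\ell+1}$ is empty.

Every point thus lies in exactly one of the sets $V_j\setminus W_j$ and $U_j=W_j\setminus V_{j+1}$. By the supermartingale property,
$$d_{s+\ell+1}\le\sum_{j=0}^\ell\mathbb E\sum_{i\in V_j\setminus W_j}p_{s+j}(i)+\sum_{j=0}^\ell\mathbb E\sum_{i\in U_j}p_{s+j+1}(i).\tag{6}$$

**Points of low rank.** By Lemma 13(a), the first sum in (6) is at most
$$(\ell+1)(4x/\Lambda+5\beta)\le4\gamma x+5(\ell+1)\beta .$$

**Points that the competitor has probably labeled.** We have $(1+\gamma)/(1-\gamma)\le1+3\gamma$. By Lemma 12, the second sum in (6) is therefore at most $(1+3\gamma)(\Sigma_1+\Sigma_2/\gamma)$, where
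$$\Sigma_1=\mathbb E\sum_j\sum_{i\in U_j}\mathbb 1\{f_i^{(j)}\notin\{Y_i,*\}\},\qquad\Sigma_2=\mathbb E\sum_j\sum_{i\in W_j}\iota_{s+j+1}(i,T^{t_j}).$$
Here we used that $U_j$ is determined by $F_{s+j+1}$.

The sets $U_j$ are disjoint, and every wrong label of $f^{t_j}$ persists in the competitor's output. Hence $\Sigma_1\le E+(\ell+1)n^{-2}\le E+\beta$.

The set $\mathrm{Top}_{s+j+1}(\Lambda N_j)$ is one of the sets sampled in batch $s+j+1$. By Lemma 11 and (4),
$$\Sigma_2\le\sum_{j=0}^\ell\frac{\Lambda N_j}{m}\cdot\frac{t_j}{n}(\ell d_s+1)\le\frac{10(\ell+1)^3(Q+3\ell)}{\gamma^2m}\,x\le\gamma^2x,$$
provided $C$ is large enough.

The assumption on $m$ also gives $\ell\beta\le\gamma^2E/C$. For large $C$, this implies $\beta\le\gamma^2E/4$, and the terms in $\beta$ above add up to at most $\gamma E$. Substituting in (6),
$$d_{s+\ell+1}\le(1+4\gamma)E+6\gamma x .$$
This is (1) with $\tau=\ell+1$, and Lemma 14 completes the proof. ■

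## Appendix A. Proof of the lower bound in Theorem 6

We build a chain of stages, each of which tells a reader where to look in the next. Hiding useful information in this way is in the spirit of the cheat sheets of Aaronson et al. (2016). The first stage uses coset coding (Ozarow and Wyner, 1984).

A **slot** of width $w$ is a set of $w$ points, exactly one of which has label 1. We call that point the slot's **position**. A query that returns 1 is a **hit**.

### A.1. Limited independence

The following lemma adapts the inclusion–exclusion argument of Even et al. (1992).

**Lemma 15** *Consider disjoint slots of width $w$. Under $\nu$, their positions are independent and uniform. Under $\nu'$, any $t$ positions are independent and uniform. For a decision tree that makes at most $tw/64$ queries, the laws of the leaf under $\nu$ and $\nu'$ are within $2e^{-t/6}$ in total variation.*

**Proof** We may assume that no query is repeated. At a leaf, call a slot *heavy* if it has been hit or more than half of it has been queried. At most $t/32$ slots are more than half queried.

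Under $\nu$, a query to a slot that is at most half queried is a hit with conditional probability at most $2/w$. The number $D$ of such hits satisfies $\mathbb E e^D\le e^{(e-1)t/32}$. Thus $\nu(D\ge t/4)\le e^{-t/6}$. Except with this probability, the leaf has at most $t/2$ heavy slots.

Fix such a leaf, and condition on any positions of its heavy slots that are consistent with it. These positions have the same probability under both laws. Under both, the remaining positions are then $v$-wise independent and uniform, where $v=\lceil t/2\rceil$.

The leaf is reached exactly when each remaining position avoids the queried part of its slot. Let $\delta_i\le1/2$ be the queried fractions, so that $\sum_i\delta_i\le t/64$. Under $\nu$, this event has probability $\prod_i(1-\delta_i)\ge e^{-t/32}$.

The Bonferroni bounds of orders $v-1$ and $v$ are the same under both laws. They differ from each other by at most
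$$\frac{(t/64)^v}{v!}\le(e/32)^{t/2}\le e^{-t}\,e^{-t/32}.$$
Hence the leaf has $\nu'$-probability at least $1-e^{-t}$ times its $\nu$-probability. The total variation distance is at most $e^{-t/6}+e^{-t}$. ■

### A.2. The construction

Let $N$ be the largest power of two with $(R+1)N\le n$. Let $h$ be the power of two in $[32M\ell^2,64M\ell^2)$. The hypothesis on $n$ gives $N\ge hM^{2R}$. Put $K=M^R/16$ and $h_r=hM^{r-1}$. The sample contains the following disjoint stages.

- Stage 1 has $K$ blocks. Each block has $h$ slots of width $w_1=N/(MKh)\ge16$.
- For $2\le r\le R+1$, stage $r$ has $h_r$ slots of width $w_r=N/h_r\ge32$.

All other points have label 0. We identify positions in a slot of width $w$ with vectors in $\mathbb F_2^{\log_2w}$.

Set $t_1=\lfloor h/\ell\rfloor$ and $t_r=\lfloor h_{r-1}/\ell\rfloor$ for $r\ge2$. Each $t_r$ is at least $64\ell$.

For each $r$, we use an $\mathbb F_2$-linear map $\Psi_r$ that sends a uniform seed of $t_r\log_2N$ bits to $h_r$ uniform, $t_r$-wise independent positions of width $w_r$. This is the usual polynomial construction. Read the seed as a polynomial of degree less than $t_r$ over the field with $N$ elements. Evaluate it at $h_r$ distinct elements, and keep $\log_2w_r$ coordinates of each value.

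The positions of one block form a space of dimension $h\log_2w_1\ge2h$, and the image of $\Psi_1$ has dimension at most $h$. So there is a linear map $\phi$ from this space onto $\mathbb F_2^h$ that vanishes on the image of $\Psi_1$.

The law $P_k$ is defined as follows.

1. All positions in stage 1 are independent and uniform. Let $Z_1\in\mathbb F_2^h$ be the image under $\phi$ of the positions in block $k$.
2. Draw independent uniform vectors $Z_r\in\mathbb F_2^{h_r}$ for $2\le r\le R$.
3. For $2\le r\le R$, the positions in stage $r$ are $\Psi_r(Z_{r-1})$, with the $i$-th bit of $Z_r$ added to the first coordinate of the $i$-th position.
4. The positions in stage $R+1$ are $\Psi_{R+1}(Z_R)$.

Here $\Psi_r$ reads the first $t_r\log_2N\le h_{r-1}$ bits of its argument. Let $P_0$ be the law under which all positions are independent and uniform. Its support contains the support of every $P_k$.

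**The competitor for $P_k$.** In round 1, it reads block $k$ and learns $Z_1$. This takes $hw_1=16N/M^{R+1}$ queries.

In round $r\le R$, it knows $Z_{r-1}$, so each slot of stage $r$ has two possible positions. One query per slot reveals $Z_r$. These rounds take at most $2h_R\le hw_1$ queries in total.

After round $R$ it also knows stage $R+1$. It outputs 0 on the other blocks of stage 1, and so mislabels fewer than $Kh$ points. We may take
$$Q=\frac{32N}{M^{R+1}}\le\frac{16n}{M^{R+1}},\qquad\epsilon n=Kh .$$
Since $(\ln K+1)/(Kh)\le\ell/(Kh)\le M^{-(R+1)}$, the parameters are as stated in the theorem. Note that stage $R+1$ has $16\epsilon n$ slots.

### A.3. Indistinguishability

Let $B_0=N/(128M\ell)$ and $B_1=B_0/K$. Then
$$B\le B_0/32,\qquad 2\le B_1\le t_1w_1/64,\qquad B_0\le t_rw_r/64\quad(r\ge2).$$

**Lemma 16** *Suppose a decision tree makes at most $B_0$ queries, of which at most $B_1$ are in block $k$. Then the laws of its leaf under $P_k$ and $P_0$ are within $n^{-3}$ in total variation.*

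**Proof** We pass from $P_k$ to $P_0$ one stage at a time.

First condition on $Z_1,\dots,Z_R$ and on the other blocks. The positions of block $k$ are then uniform on a coset of $\ker\phi$. This kernel contains the image of $\Psi_1$, so the positions are uniform and $t_1$-wise independent. By Lemma 15, replacing them with fresh independent positions changes the law of the leaf by at most $2e^{-t_1/6}$. After this replacement, $Z_1$ influences only stage 2.

Now suppose that stages $1,\dots,r-1$ have been replaced, so that $Z_{r-1}$ influences only stage $r$. Condition on the earlier stages and on $Z_r,\dots,Z_R$. This fixes all labels outside stage $r$. The positions in stage $r$ are a fixed shift of $\Psi_r(Z_{r-1})$, so they are uniform and $t_r$-wise independent. Replacing them costs at most $2e^{-t_r/6}$, by Lemma 15.

After $R+1$ replacements we reach $P_0$. The total cost is at most $2(R+1)e^{-64\ell/6}\le n^{-3}$. ■

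By averaging, Lemma 16 also applies to randomized trees whose random choices are recorded in the leaf.

### A.4. Conclusion

Part (i) is the special case of part (ii) in which the procedure ignores the oracle. We prove (ii).

Let $\mathcal A$ be the labeler obtained by giving the procedure the exact conditional marginals of $P_0$. It does not depend on $k$. Choose $k$ so that, under $P_0$, it makes at most $B/K\le B_1/32$ queries to block $k$ in expectation.

Call a history *deviant* if it has positive probability under $P_k$ and some conditional marginal under $P_k$ differs from that under $P_0$ by more than $1/n$. Define an oracle for $P_k$ that reports the marginals of $P_k$ at deviant histories and those of $P_0$ elsewhere. This is a valid marginal oracle. With it, the procedure agrees with $\mathcal A$ until the first deviant history.

**A final test.** After the output $\hat Y$ is produced, choose a uniformly random slot of stage $R+1$. If $\hat Y$ has exactly one 1 in that slot, query that point. The test *succeeds* if this query is a hit.

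The test succeeds whenever $\hat Y$ is correct on the whole slot. So if the procedure has error $\epsilon'$ under $P_k$, the test succeeds with probability at least $1-\epsilon'/(16\epsilon)$.

Now run $\mathcal A$ under $P_0$. As in the proof of Lemma 15, the expected fraction of heavy slots in stage $R+1$ is at most $4B/N\le1/64$. In any other slot, the test succeeds with probability at most $2/w_{R+1}\le1/16$. By Markov's inequality, $\mathcal A$ makes more than $B_1-1$ queries to block $k$ with probability at most $1/16$.

**A stopped tree.** Run $\mathcal A$ followed by the test, with two stopping rules.

- At the first deviant history, query a point whose two marginals differ by more than $1/n$, and stop.
- Stop if $\mathcal A$ is about to exceed $B_1-1$ queries in block $k$.

This tree satisfies the hypotheses of Lemma 16. Under $P_0$, it stops by the second rule or passes the test with probability at most $1/16+1/64+1/16=9/64$. Under $P_k$, this probability is therefore at most $9/64+n^{-3}$.

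It remains to bound the probability of the first rule. Let $\sigma$ be a history at which that rule applies, and let $i$ be the point then queried. The two conditional marginals of $Y_i$ differ by more than $1/n$, so
$$\frac{P_k(\sigma)}n\le\big|P_k(\sigma,Y_i=1)-P_0(\sigma,Y_i=1)\big|+\big|P_k(\sigma)-P_0(\sigma)\big| .$$
Sum over these disjoint histories and apply Lemma 16. The first rule applies with probability at most $4n^{-2}$ under $P_k$.

If the actual procedure passes the test, then the stopped tree either passes it or stops by one of the two rules. Hence
$$1-\frac{\epsilon'}{16\epsilon}\le\frac9{64}+n^{-3}+4n^{-2}\le\frac12 ,$$
which gives $\epsilon'\ge8\epsilon$. ■
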